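\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\dist}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert_2}
\newcommand{\algname}{\texttt{RAMP}}

\title{Paying Once for Dimension:\\ The Limits of Adaptation in History-Constrained Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the history-constrained dueling bandit of Sankagiri, Etesami, Fatemi and Grossglauser, each recommendation is compared with an item consumed earlier, and only the new item incurs regret. Their regret bound grows with the ambient dimension $d$ even when the user's taste is simple. We determine how far it can be improved for simple users without sacrificing the others. We prove a lower bound and give an algorithm that matches it, up to logarithmic factors, for every decay profile of the user's coordinates at once. Two thresholds follow. First, if only the first $s$ coordinates matter and $s$ is unknown, regret $\tilde O(d+\sqrt{sT})$ is attainable, while regret below $d/64$ for one-dimensional users forces linear regret for some other user. Second, if the tail of the user vector decays like $k^{-\alpha}$, one algorithm is minimax optimal for all $\alpha\ge 1/4$, and $1/4$ cannot be lowered. Without reuse of history, no algorithm is optimal for even two values of $\alpha$. The lower bound assumes context sets with at least about $\min(d,T)\log T$ items.
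\end{abstract}

\section{Introduction}

A recommender system may describe its catalogue with many features, ordered from coarse to fine. Some users are explained by the first few, and others are not. Ideally, the platform would serve each user as well as if it knew how many features that user needs. In ordinary bandits this is impossible. To check that a fine feature is irrelevant, the platform must recommend unpromising items many times, and a simple user pays for every repetition \cite{lattimore15,locatelli18,zhu22}.

Sankagiri et al.\ \cite{source} introduced a model in which repetitions are free. In their \emph{history-constrained} contextual dueling bandit (CDB), an item that has been consumed once can serve in any number of later comparisons. For items in the unit ball, their algorithm \texttt{ROAM} has regret $\tilde O(d\sqrt{T/\lambda_{\min}(\Sigma)})$, where $\Sigma$ is the second moment matrix of the difference of two items. Their simulations favour this model over the \emph{concurrent} CDB model, in which both compared items are new, but their bound shows no advantage. We show that recycling gives a polynomial advantage in adapting to the user, and we find where that advantage ends.

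\paragraph{Lower Bound Contribution.}
Let $\rho_k$ bound the norm of the user vector from coordinate $k$ onwards. A platform that knows $\rho$ can balance estimation against approximation and obtain regret of order $\min_s\{\sqrt{sT}+T\rho_{s+1}\}$. Suppose instead that it does not know $\rho$, and must keep the regret of a one-dimensional user below a budget $B$. We show that the minimum is then restricted to dimensions $s$ with
\[
k\rho_k\lesssim B\qquad\text{for all }k\le s .
\]
Here $k\rho_k$ is the cost of recommending, once each, $k$ items that appear worse than the best by $\rho_k$. For $\rho_k=k^{-\alpha}$, it follows that adaptation over a range $[\alpha_1,\alpha_2]$ requires $1/\alpha_1\le 4+3/\alpha_2$.

\paragraph{Algorithmic Contribution.}
The lower bound has a short proof. Most of our work goes into showing that there is no other obstruction. Our algorithm, \algname\ (Recycling Across Multiscale Panels), has one free parameter $B$ and attains the bound for all $\rho$ simultaneously. It needs no diversity assumption. It collects a small panel of consumed items at each dyadic dimension, and discards poor items before they can enter the larger panels.

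The main difficulty is specific to this model. Every comparison involves the item just recommended, whose utility is unknown and changes from round to round. Panel utilities are therefore seen only through an unknown nonlinear distortion. We show that unbiased estimates of $O(\log T)$ powers of the panel's win probabilities give features in which the utility is again nearly linear. A second panel, of polylogarithmic size, then removes the distortion and selects the dimension in one step.

\paragraph{Related Work.}
The concurrent model was studied in \cite{saha21,bengs22}. Model selection for linear contextual bandits was introduced in \cite{foster19}, with guarantees that depend on a minimum eigenvalue. The closest results to ours are the Pareto frontiers for bandits with numerical rewards. Zhu and Nowak \cite{zhu22} show that regret $B\ge d$ in low dimension forces regret $\Omega(dT/B)$ in dimension $d$; see also \cite{lattimore15,marinov21}. For unknown H\"older smoothness, Locatelli and Carpentier \cite{locatelli18} rule out adaptation, and Hadiji \cite{hadiji19} identifies the optimal exponents $\max\{\beta,1-\beta\alpha/(1+\alpha)\}$. Our hard instance is of the type used in these papers. Their arguments charge regret for every observation of a poor item, so their bounds do not apply when history is recycled. At the other extreme, decoupled exploration \cite{avner12} lets the learner query any arm without ever playing it, so our obstruction is absent there.

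Our algorithm borrows several standard tools. The panels resemble volumetric spanners \cite{hazan16}, their size is bounded by the determinant argument of \cite{abbasi11}, and they play the role of the rich history of \cite{source}. Elimination by levels goes back to \cite{auer02}, and our penalised estimator is of the kind studied in \cite{barron99}. Estimating a polynomial approximation without bias is a classical device in functional estimation \cite{lepski99}. We need it because the pointwise bounds for maximum likelihood in \cite{li17,jun21} require at least order $s^2$ samples in dimension $s$, whereas our frontier involves $s\gg\sqrt T$.

\section{Model and Algorithm}

\paragraph{Basic Setup.}
Let $d,K\ge2$ and $T\ge4$. In round $t$, the platform sees a context set $\X_t$ of $K$ items, drawn i.i.d.\ from an unknown distribution $\dist$ on the unit ball of $\R^d$. The user has an unknown vector $\theta^*$ with $\norm{\theta^*}\le1$, and item $x$ has utility $u(x)=\ip{\theta^*}{x}$. The platform recommends $x_t\in\X_t$. For $t\ge2$ it also picks $y_t\in\{x_1,\dots,x_{t-1}\}$ and observes a bit $o_t$, which equals $1$ with conditional probability $F(u(x_t)-u(y_t))$. The regret is
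\[
R_T=\sum_{t=1}^T\Big(\max_{x\in\X_t}u(x)-u(x_t)\Big).
\]
The known link $F$ takes values in $(0,1)$, satisfies $F(v)+F(-v)=1$, and has $\kappa=\min_{[-2,2]}F'>0$. We assume that it is real analytic near $[-2,2]$, as the Bradley--Terry and Thurstone links are. Constants $c,C,C_i>0$ depend only on $F$. We write $L=\log(KT)$, and $\tilde O$ hides powers of $L$.

Apart from analyticity, this is the model of \cite{source} with item radius one and two relaxations. We do not fix the norm of $\theta^*$, and we do not require $\Sigma$ to be invertible. The latter does not affect worst-case regret, since any $\dist$ can be mixed with an arbitrarily small amount of the uniform distribution on the ball.

\paragraph{Classes of Users.}
A \emph{profile} is a sequence $1=\rho_1\ge\rho_2\ge\dots\ge0$ with $\rho_k=0$ for $k>d$. For a given algorithm, define
\[
\Theta(\rho)=\{\theta:\norm{\theta_{\ge k}}\le\rho_k\ \text{for all }k\},\qquad
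\Reg(\theta)=\sup_{\dist}\E_{\theta,\dist}[R_T],\qquad
\Reg(\rho)=\sup_{\theta\in\Theta(\rho)}\Reg(\theta).
\]
The one-dimensional user $\theta^\circ=e_1/2$ belongs to every class $\Theta(\rho)$.

\begin{definition}[Affordable dimension]
Let $B\ge1$. A dimension $s\in[d]$ is $B$-affordable for $\rho$ if $k\rho_k\le B$ for all $k\le s$. Set
\[
\Phi_B(\rho)=\min\big\{\sqrt{sT}+T\rho_{s+1}:\ s\text{ is $B$-affordable for }\rho\big\}.
\]
\end{definition}

\paragraph{Panels.}
A \emph{panel} is a list $A$ of consumed items together with a feature map $\phi$. Put
\[
W=I+\sum_{b\in A}\phi(b)\phi(b)^\top,\qquad w^A_b(x)=\phi(b)^\top W^{-1}\phi(x).
\]
The panel \emph{covers} $x$ if $\phi(x)^\top W^{-1}\phi(x)\le1$. A \emph{filter} $S$ maps each context set $\X$ to a possibly empty subset $S(\X)$. The filter $S|A$ returns $S(\X)$ if $A$ covers all of $S(\X)$, and $\emptyset$ otherwise.

Given a length $n$ and a default policy $\pi$, the routine $\textsc{Collect}(\phi,S)$ starts from an empty panel and runs for $n$ rounds. If $S(\X_t)$ contains an uncovered item, it recommends one such item and appends it to the panel. Otherwise it recommends $\pi(\X_t)$. Whenever we do not specify a comparison, it is arbitrary and its outcome is ignored.

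\paragraph{Algorithm.}
Algorithm~\ref{alg} uses the parameters
\[
\nu=\lceil C_0\log T\rceil,\quad N_j=\lceil3\cdot2^j\log(1+T^3)\rceil,\quad
\Lambda=T(1+2e^{2\nu^2/\kappa}),\quad \Gamma=C_2L^6,\quad \mu_j=\Gamma B2^{-j}.
\]
The constants $C_0,C_1,C_2\ge1$ are fixed in the appendix. The algorithm runs in epochs. Each epoch passes through levels $j=0,1,\dots$, and each level consists of four blocks of $n$ rounds.

\begin{algorithm}
\caption{Recycling Across Multiscale Panels (\algname)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} horizon $T$, budget $B$. Initially, $\pi(\X)$ is the first item of $\X$.
\For{epoch $J=0,1,2,\dots$, until round $T$}
\State $n\gets2^J$ and $S_0(\X)\gets\X$
\For{level $j=0,\dots,J$}
\State $A_j\gets\textsc{Collect}(\psi_j,S_j)$ and $S_j'\gets S_j|A_j$
\State Survey $A_j$ for $n$ rounds and form $\phi_j$ by \eqref{eq:features}
\State $A_j'\gets\textsc{Collect}(\phi_j,S_j')$ and $S_j''\gets S_j'|A_j'$
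\State Calibrate $A_j'$ for $n$ rounds and form $\hat v_j$ by \eqref{eq:score}
\State $S_{j+1}(\X)\gets\{x\in S_j''(\X):\hat v_j(x)\ge\hat v_j(x')-2\mu_j\text{ for all }x'\in S_j''(\X)\}$
\EndFor
\State $\pi(\X)\gets$ the first item of the last nonempty set among $S_0(\X),\dots,S_{J+1}(\X)$
\EndFor
\end{algorithmic}
\end{algorithm}

The first panel uses $\psi_j(x)=(Tx_{\le2^j},\tfrac12x_{>2^j})$, which magnifies the first $2^j$ coordinates and shrinks the rest.

In the \emph{survey}, the platform recommends $\pi(\X_t)$. Following a fixed schedule, it uses each $b\in A_j$ as $y_t$ in $\nu$ groups of $n_j=\lfloor n/(\nu N_j)\rfloor$ rounds. This fits in the block because $|A_j|\le N_j$ (Lemma~\ref{lem:panel}). Let $\hat g_{b,r}$ be the fraction of comparisons won by $b$ in group $r$. For $l=0,\dots,\nu$, define
\begin{equation}\label{eq:features}
\begin{gathered}
U_l(b)=\binom{\nu}{l}^{-1}\sum_{Q\subseteq[\nu],\,|Q|=l}\ \prod_{r\in Q}\hat g_{b,r},\qquad
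f_j(x)=\sum_{b\in A_j}w_b^{A_j}(x)\,\big(U_0(b),\dots,U_\nu(b)\big),\\
\phi_j(x)=\Lambda\,\big(1,f_0(x),\dots,f_j(x)\big).
\end{gathered}
\end{equation}
If $n_j=0$, set $f_j=0$.

In the \emph{calibration}, the platform again recommends $\pi(\X_t)$. It draws $y_t$ independently and uniformly from the list $A_j'$ with $x_1$ appended. Let $z_t=x_t-y_t$, let $\Psi'=F$, and let $\ell_t(\vartheta)=\Psi(\ip{\vartheta}{z_t})-o_t\ip{\vartheta}{z_t}$. Let $\mathbb B_s$ be the set of vectors of norm at most one supported on the first $s$ coordinates. The pair $(\hat s,\hat\theta)$ minimises $\sum_t\ell_t(\vartheta)+C_1sL$ over $s\in[d]$ and $\vartheta\in\mathbb B_s$, where the sum runs over the block. The score of an item is
\begin{equation}\label{eq:score}
\hat v_j(x)=\sum_{b\in A_j'}w_b^{A_j'}(x)\,\ip{\hat\theta}{b-x_1}.
\end{equation}
It estimates $v(x)=u(x)-u(x_1)$.

The thresholds $\mu_j$ enforce the budget. Level $j$ collects about $2^j$ items, each of which has survived a threshold of about $B2^{-j}$.

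\section{Main Result}

Write $D=\min(d,T)$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Suppose $K\ge D\log(2DT)$ and $B\ge1$. Every algorithm with $\Reg(\theta^\circ)\le B/64$ satisfies
\[
\Reg(\rho)\ge c\,\Phi_B(\rho)\qquad\text{for every profile }\rho .
\]
\end{theorem}

\begin{theorem}[Regret Bound for \algname]\label{thm:upper}
For every $K\ge2$ and $B\ge1$, \algname\ with budget $B$ satisfies
\[
\Reg(\rho)\le CL^{12}\,\big(B+\Phi_B(\rho)\big)\qquad\text{for every profile }\rho .
\]
\end{theorem}

For $K$ as in Theorem~\ref{thm:lower}, these results describe every possible trade-off. Given any algorithm, put $B=\max\{1,64\Reg(\theta^\circ)\}$. Since $\theta^\circ$ lies in every class, that algorithm has $\Reg(\rho)\ge c(B+\Phi_B(\rho))$ for all $\rho$. Hence \emph{\algname\ with this one budget is as good on all classes at once, up to a factor $CL^{12}$.}

The proofs rest on three lemmas. We prove the first here and the other two in the appendix.

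\subsection{The Cost of a First Recommendation}

\begin{lemma}[Hidden Item]\label{lem:hidden}
Suppose $K\ge D\log(2DT)$. The following hold for every algorithm and profile.
\begin{itemize}
\item[(a)] If $2\le k\le D$ and $\Reg(\theta^\circ)\le k\rho_k/64$, then $\Reg(\rho)\ge T\rho_k/32$.
\item[(b)] If $1\le k\le D$, then $\Reg(\rho)\ge c\min\{T\rho_k,\sqrt{kT}\}$.
\item[(c)] Suppose each recommendation is reused as a comparison item at most $m\ge1$ times, and $\Reg(\theta^\circ)\le B$. Then $\Reg(\rho)\ge cT\min\{\rho_k,k/(mB)\}$ for $2\le k\le D$. The same holds with $m=1$ in the concurrent model, where $x_t,y_t\in\X_t$ and their regrets are averaged.
\end{itemize}
\end{lemma}

Part (a) is the obstruction that survives recycling. Parts (b) and (c) are the usual change-of-measure arguments, with (c) following \cite{lattimore15,zhu22}. We use (c) only for comparison.

\begin{proof}
Let $k\ge2$ and $0<\Delta\le\rho_k/8$; there is nothing to prove if $\rho_k=0$. Let $\dist$ be uniform on the $k$ items
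\[
a_1=0,\qquad a_i=\tfrac12e_i-2\Delta e_1\quad(2\le i\le k).
\]
For $2\le i\le k$, the user $\theta^i=\theta^\circ+4\Delta e_i$ lies in $\Theta(\rho)$. Under $\theta^\circ$, the item $a_1$ has utility $0$ and the others have utility $-\Delta$. Under $\theta^i$, the utility of $a_i$ becomes $+\Delta$ and no other utility changes.

The probability that some context set misses some item is at most $Tke^{-K/k}\le1/2$. Let $\P_\circ$ and $\P_i$ be the laws of the interaction conditioned on no item being missed. This conditioning does not depend on the user. Let $T_i$ count the recommendations of $a_i$, and let $M_i$ count the comparisons involving $a_i$. Let $\bar T$ and $\bar M$ be the averages of $\E_\circ T_i$ and $\E_\circ M_i$ over $2\le i\le k$. Since regret is nonnegative,
\begin{equation}\label{eq:two}
2\Reg(\theta^\circ)\ge\Delta(k-1)\bar T,\qquad 2\Reg(\theta^i)\ge\Delta\,\E_i[T-T_i].
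\end{equation}

(a) Take $\Delta=\rho_k/8$. Then \eqref{eq:two} gives $\bar T\le1/2$, so $\P_\circ(T_i=0)\ge1/2$ for some $i$. The item $a_i$ cannot enter a comparison before it is recommended, so the two laws agree until that moment. Thus $\P_i(T_i=0)\ge1/2$, and \eqref{eq:two} gives $\Reg(\theta^i)\ge\Delta T/4$.

(b) All win probabilities lie in $[F(-2),F(2)]$. They differ between $\theta^\circ$ and $\theta^i$ by at most $C\Delta$, and only in comparisons involving $a_i$. The chain rule gives $\mathrm{KL}(\P_\circ\Vert\P_i)\le C\Delta^2\E_\circ M_i$. By Pinsker's inequality, Jensen's inequality and \eqref{eq:two},
\[
2\Reg(\rho)\ge\Delta\big(T-\bar T-CT\Delta\sqrt{\bar M}\big).
\]
Also $2\Reg(\rho)\ge2\Reg(\theta^\circ)\ge\Delta\bar T$. Adding the two bounds shows that, for a constant $c_0>0$,
\begin{equation}\label{eq:test}
\Delta^2\bar M\le c_0\quad\Longrightarrow\quad\Reg(\rho)\ge\Delta T/8 .
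\end{equation}
Since $\bar M\le2T/(k-1)$, we may take $\Delta=c\min\{\rho_k,\sqrt{k/T}\}$. For $k=1$, apply the same calculation to the items $0,e_1$ and the users $-\Delta e_1,\Delta e_1$, with $\Delta=c/\sqrt T$.

(c) Now $M_i\le(m+1)T_i$, so \eqref{eq:two} gives $\Delta^2\bar M\le8mB\Delta/k$. Apply \eqref{eq:test} with $\Delta=c\min\{\rho_k,k/(mB)\}$. In the concurrent model, let $T_i$ be half the number of times $a_i$ is shown. Then \eqref{eq:two} still holds, and $M_i\le2T_i$.
\end{proof}

\subsection{Small Panels and Accurate Scores}

\begin{lemma}[Panels]\label{lem:panel}
\leavevmode
\begin{itemize}
\item[(a)] If a panel $A$ with map $\phi$ covers $x$, then
\[
\sum_{b\in A}w_b^A(x)^2+\Big\Vert\phi(x)-\sum_{b\in A}w_b^A(x)\phi(b)\Big\Vert_2^2\le1 .
\]
\item[(b)] Let $n\le T$ and $\phi=(\phi^{(1)},\phi^{(2)})$, where $\phi^{(1)}$ has at most $k$ coordinates. Suppose that $\norm{\phi^{(1)}}\le\sigma$ and $\norm{\phi^{(2)}}\le1/2$ on all items returned by $S$. Then $\textsc{Collect}(\phi,S)$ returns at most $N=3k\log(1+T\sigma^2)$ items. The probability that the final panel fails to cover all of $S(\X)$, for an independent context set $\X$, is at most $N/n$.
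\end{itemize}
\end{lemma}

For $A_j$, part (b) applies with $N\le N_j\le C2^jL$. For $A_j'$, note that items returned by $S_j'$ are covered by $A_0,\dots,A_j$. Since $0\le U_l\le1$ and each panel has at most $T$ items, part (a) bounds every coordinate of $\phi_j$ on these items by $\Lambda\sqrt T$. There are $O(L^2)$ coordinates, and $\log\Lambda=O(L^2)$. So part (b) applies to $A_j'$ with a deterministic bound $N'\le CL^4$.

In the analysis we let the last epoch run to completion, which can only increase the regret. Every epoch that starts has $n\le T$. There are then at most $T^2$ pairs of an epoch and a level, and at most $8T^2$ rounds. For $\theta^*\in\Theta(\rho)$ and a given epoch, write
\[
\epsilon_i=\rho_{2^i+1}+\sqrt{2^i/n}.
\]

\begin{lemma}[Accuracy]\label{lem:accuracy}
With probability at least $1-2/T$, the following holds in every epoch and at every level $j$. For every context set $\X_t$ arriving after that level ends, and every $x\in S_j''(\X_t)$,
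\[
|\hat v_j(x)-v(x)|\le\Gamma\min_{i\le j}\epsilon_i .
\]
\end{lemma}

\subsection{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k$ be the smallest index such that $k\rho_k>B$ or $\rho_k<\sqrt{k/T}$. Then $2\le k\le D+1$. The dimension $s=k-1$ is affordable and has $\rho_s\ge\sqrt{s/T}$. Therefore $\Phi_B(\rho)\le\sqrt{sT}+T\rho_k$, and Lemma~\ref{lem:hidden}(b) gives $\Reg(\rho)\ge c\sqrt{sT}$.

If $\rho_k<\sqrt{k/T}$, then $T\rho_k\le\sqrt{2sT}$ and we are done. Otherwise $k\le D$ and $k\rho_k>B\ge64\Reg(\theta^\circ)$. Lemma~\ref{lem:hidden}(a) then gives $\Reg(\rho)\ge T\rho_k/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $s$ attain $\Phi_B(\rho)$. The failure event of Lemma~\ref{lem:accuracy} and the four rounds of epoch $0$ contribute $O(1)$ to the expected regret. The bounds on gaps below hold on the event of that lemma. Fix an epoch $J$ and put $\varepsilon=\Gamma(\rho_{s+1}+\sqrt{2s/n})$, so that $n\varepsilon\le\sqrt2\,\Gamma\,\Phi_B(\rho)$.

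\emph{Scores are accurate to $\mu_j+\varepsilon$.} If $2^j<s$, affordability gives $\rho_{2^j+1}\le B2^{-j}$, and we take $i=j$ in Lemma~\ref{lem:accuracy}. If $2^j\ge s$, we take $i=\lceil\log_2s\rceil$. In both cases $|\hat v_j-v|\le\mu_j+\varepsilon$.

\emph{Surviving items are good.} Take a context set $\X$ arriving after level $j$, with $S_{j+1}(\X)\ne\emptyset$. Then $S_j''(\X)=S_j(\X)$. Let $u_j^*$ be the largest utility in $S_j(\X)$. Every $x\in S_{j+1}(\X)$ has
\[
u(x)\ge u_j^*-2\mu_j-2(\mu_j+\varepsilon).
\]
If the best item of $S_j(\X)$ is discarded, then the top-scoring item, which survives, outscores it by more than $2\mu_j$. So in all cases $u_{j+1}^*\ge u_j^*-2\varepsilon$. Since $\mu_{j-1}=2\mu_j$, it follows that every context set arriving after $S_j$ is defined satisfies
\begin{equation}\label{eq:gap}
\max_{x'\in\X}u(x')-u(x)\le8\mu_j+2j\varepsilon\qquad\text{for all }x\in S_j(\X).
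\end{equation}
For $j=0$ this holds because $\mu_0\ge1$.

\emph{Rounds that add an item to a panel.} Level $j$ has at most $N_j+N'$ such rounds, and each recommends an item of $S_j(\X_t)$. Moreover,
\begin{equation}\label{eq:budget}
\sum_{j=0}^J(N_j+N')\mu_j\le CL^{10}B .
\end{equation}
The epoch has $O(Ln)$ rounds. By \eqref{eq:gap}, its panel additions cost at most $CL^{10}B+CL^2n\varepsilon$.

\emph{Rounds that follow the default policy.} The policy built in epoch $J$ is used in the $O(Ln)$ rounds of epoch $J+1$. For a context set $\X$ of that epoch, let $j(\X)$ be the last index with $S_j(\X)\neq\emptyset$. If $j(\X)=j\le J$, then $A_j$ fails to cover $S_j(\X)$ or $A_j'$ fails to cover $S_j'(\X)$. By Lemma~\ref{lem:panel}, this has unconditional probability at most $(N_j+N')/n$. Hence, by \eqref{eq:budget},
\[
\E\,\mu_{j(\X)}\le\mu_{J+1}+\frac1n\sum_{j=0}^J(N_j+N')\mu_j\le\frac{CL^{10}B}{n}.
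\]
By \eqref{eq:gap}, these rounds contribute at most $CL^{11}B+CL^2n\varepsilon$ in expectation.

Summing over the $O(L)$ epochs gives $\E R_T\le CL^{12}B+CL^9\Phi_B(\rho)$.
\end{proof}

\section{Examples}

Our first example is a user who depends only on the first $s$ coordinates, so that $\rho_k=\mathbf 1\{k\le s\}$.

\begin{corollary}[Unknown Dimension]\label{cor:dim}
With $B=d$, \algname\ has regret $\tilde O(d+\sqrt{sT})$ for all $s\in[d]$ simultaneously. Conversely, if $d\le T$ and $K\ge d\log(2dT)$, every algorithm with $\Reg(\theta^\circ)\le d/64$ has $\sup_{\norm\theta\le1}\Reg(\theta)\ge T/32$.
\end{corollary}

\begin{proof}
Every dimension is $d$-affordable, so Theorem~\ref{thm:upper} gives the first claim. The second is Lemma~\ref{lem:hidden}(a) with $k=d$ and $\rho_d=1$.
\end{proof}

Thus the rate $\sqrt{sT}$ is available for all $s$ when $d\le\sqrt T$. Once $d$ is polynomially larger than $\sqrt T$, insisting on that rate at $s=1$ makes the regret linear at $s=d$. For comparison, $\lambda_{\min}(\Sigma)\le2/d$ on the unit ball, so the bound of \cite{source} is at least of order $d^{3/2}\sqrt T$ for every $s$. That bound has the advantage of not depending on $K$.

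Our second example is polynomial decay. Let $d\ge T$, $K=T^2$ and $\rho^\alpha_k=k^{-\alpha}$ for $k\le d$. We include $\alpha=\infty$, the one-dimensional class. The \emph{exponent} of a sequence of algorithms at $\alpha$ is $\limsup_{T\to\infty}\log\Reg(\rho^\alpha)/\log T$.

\begin{corollary}[Unknown Decay]\label{cor:decay}
The minimax exponent for known $\alpha$ is $(\alpha+1)/(2\alpha+1)$. For $\beta\in[1/2,1]$, let
\[
E_\beta(\alpha)=\max\Big\{\beta,\ \frac{\alpha+1}{2\alpha+1},\ 1-\frac{\beta\alpha}{1-\alpha}\Big\},
\]
where the last term is omitted for $\alpha\ge1$. With $B=T^\beta$, \algname\ has exponent at most $E_\beta(\alpha)$ for all $\alpha$. Every algorithm has exponent at least $E_\beta(\alpha)$ for some $\beta$ and all $\alpha$. In particular, one algorithm can attain the minimax exponent throughout $[\alpha_1,\alpha_2]$ if and only if
\[
\frac1{\alpha_1}\le4+\frac3{\alpha_2}.
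\]
\end{corollary}

\begin{proof}
All dimensions are affordable if $\alpha\ge1$. Otherwise the affordable ones are those with $s\le B^{1/(1-\alpha)}$. The unconstrained minimiser has order $T^{1/(2\alpha+1)}$. So, up to constants depending on $\alpha$,
\[
\Phi_B(\rho^\alpha)\asymp T^{(\alpha+1)/(2\alpha+1)}+\mathbf 1\{\alpha<1\}\,TB^{-\alpha/(1-\alpha)}.
\]
Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, let $\beta$ be the algorithm's exponent at $\alpha=\infty$. Then $\beta\ge1/2$ by Lemma~\ref{lem:hidden}(b), and the exponent at every $\alpha$ is at least $\beta$ because the classes are nested. Apply Theorem~\ref{thm:lower} with $B=T^{\beta'}$ and let $\beta'\downarrow\beta$.

Finally, $E_\beta(\alpha)=(\alpha+1)/(2\alpha+1)$ exactly when
\[
\frac{1-\alpha}{2\alpha+1}\le\beta\le\frac{\alpha+1}{2\alpha+1}.
\]
For a single $\alpha$, the right endpoint is a valid choice, which gives the minimax exponent. Both endpoints decrease in $\alpha$. So one $\beta$ serves all of $[\alpha_1,\alpha_2]$ exactly when $\frac{1-\alpha_1}{2\alpha_1+1}\le\frac{\alpha_2+1}{2\alpha_2+1}$, which rearranges to the stated condition.
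\end{proof}

Adaptation is therefore possible over $[1/4,\infty]$, and over $[\alpha,3\alpha]$ for every $\alpha>0$. In the concurrent model, Lemma~\ref{lem:hidden}(c) with $k\asymp B^{1/(1+\alpha)}$ gives the exponent at least $1-\beta\alpha/(1+\alpha)$, as in \cite{hadiji19}. Optimality at $\alpha$ then forces $\beta=(\alpha+1)/(2\alpha+1)$, so no two values of $\alpha$ are compatible. Recycling replaces $1+\alpha$ by $1-\alpha$ in this expression. Table~\ref{tab} shows the effect.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & $\alpha=1$ & $\alpha=1/2$ & $\alpha=1/4$ & $\alpha=1/8$\\
\midrule
History-constrained, known $\alpha$ & $2/3$ & $3/4$ & $5/6$ & $9/10$\\
History-constrained, unknown $\alpha$ & $2/3$ & $3/4$ & $5/6$ & $13/14$\\
Concurrent, unknown $\alpha$ (lower bound) & $3/4$ & $5/6$ & $9/10$ & $17/18$\\
\bottomrule
\end{tabular}
\caption{Regret exponents. The last two rows require regret $\tilde O(\sqrt T)$ for one-dimensional users.}\label{tab}
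\end{table}

\section{Discussion}

\paragraph{Summary}
Recycling removes the cost of measuring an unpromising item repeatedly, but leaves the cost of recommending it once. Up to logarithmic factors, this remaining cost determines which guarantees can hold for different users at the same time.

\paragraph{More or Fewer Comparisons}
The discussion in \cite{source} considers both asking many questions per round and comparing only with recent items. More questions do not remove the obstruction of Lemma~\ref{lem:hidden}(a), whose proof is unchanged if the exact utility of every consumed item is revealed. Restricting comparisons to the last $m$ items does hurt. By Lemma~\ref{lem:hidden}(c), the guarantee of Corollary~\ref{cor:dim} for $d\le\sqrt T$ requires $m$ to be at least $\sqrt d$, up to logarithmic factors.

\paragraph{Limitations}
The lower bound needs $K\ge D\log(2DT)$, and the gap $L^{12}$ is small only when $K$ is not exponentially large. We do not determine the frontier for very small or very large context sets. We have not optimised the logarithmic factors or the dependence on $F$. The upper bound uses a known horizon, an analytic link and i.i.d.\ context sets.

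\appendix
\section{Remaining Proofs}

\subsection{Basics of Panels}

\begin{proof}[Proof of Lemma~\ref{lem:panel}]
(a) Write $\phi=\phi(x)$. The first term equals $\phi^\top W^{-1}(W-I)W^{-1}\phi$. The vector in the second term is $\phi-(W-I)W^{-1}\phi=W^{-1}\phi$. The two terms therefore sum to $\phi^\top W^{-1}\phi\le1$.

(b) Appending an uncovered item $x$ multiplies $\det W$ by $1+\phi(x)^\top W^{-1}\phi(x)>2$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Using $\det(I+Z)\le e^{\operatorname{tr}Z}$ for the second block, we get
\[
2^{|A|}\le\det W\le(1+T\sigma^2)^k\,e^{|A|/4}.
\]
Since $\log2-1/4>1/3$, this gives $|A|\le N$.

Let $q_t$ be the conditional probability that a fresh $S(\X)$ contains an item not covered by the panel held before the $t$-th round of the routine. The matrix $W$ only grows, so $q_t$ is nonincreasing. Hence $n\E q_{n+1}\le\sum_{t\le n}\E q_t=\E|A|\le N$.
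\end{proof}

\subsection{Inverting the Averaged Link}

Fix an epoch and condition on its default policy $\pi$. Define
\[
G(z)=\E_{\X}\,F\big(z-u(\pi(\X))\big),\qquad \mathcal I=G([-1,1]).
\]
In a survey round, the panel item $b$ wins with probability $G(u(b))$. The interval $\mathcal I\subset[0,1]$ has length at least $2\kappa$. The algorithm does not know $G$.

\begin{lemma}[Polynomial Inverse]\label{lem:poly}
If $C_0$ is large enough, there is a real polynomial $p(z)=\sum_{l=0}^\nu p_lz^l$ with
\[
\max_{z\in[-1,1]}|p(G(z))-z|\le\frac1T,\qquad
\max_{\mathcal I}|p^{(l)}|\le2\Big(\frac{\nu^2}{\kappa}\Big)^l\ \ (l\ge0),\qquad
\sum_l|p_l|\le2e^{2\nu^2/\kappa}.
\]
\end{lemma}

\begin{proof}
Choose $\eta\in(0,1)$, depending only on $F$, such that $F$ is holomorphic with $\operatorname{Re}F'\ge\kappa/2$ within complex distance $2\eta$ of $[-2,2]$. Then $G$ has the same properties within distance $2\eta$ of $[-1,1]$. This region is convex, so integrating along segments gives $|G(z)-G(z')|\ge\frac\kappa2|z-z'|$ there. In particular $G$ is injective. By Rouch\'e's theorem, the image of the disc of radius $\eta$ about any $z\in[-1,1]$ contains the open disc of radius $\kappa\eta/2$ about $G(z)$. So $G^{-1}$ is holomorphic and bounded by $2$ within distance $\kappa\eta/2$ of $\mathcal I$.

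This region contains the Bernstein ellipse of $\mathcal I$ with parameter $\tau=1+\kappa\eta/2$. That is the ellipse with foci at the ends of $\mathcal I$ whose semiaxes sum to $\tau|\mathcal I|/2$. A function that is holomorphic and bounded by $H$ in this ellipse differs on $\mathcal I$ from its degree-$\nu$ Chebyshev truncation by at most $2H\tau^{-\nu}/(\tau-1)$ \cite[Theorem 8.2]{trefethen}. This gives the first claim with $C_0$ depending only on $F$, and also $|p|\le2$ on $\mathcal I$.

Markov's inequality for polynomials states that $\max_{\mathcal I}|P'|\le(2\nu^2/|\mathcal I|)\max_{\mathcal I}|P|$ when $\deg P\le\nu$. Iterating it gives the second claim. For the third, expand $p$ about a point $g\in\mathcal I$, and note that the absolute values of the coefficients of $(z-g)^l$ sum to at most $2^l$.
\end{proof}

\subsection{Result on the Survey}

For a random variable $Y$, write $\Vert Y\Vert_{q}=(\E|Y|^q)^{1/q}$. For $q\ge2$ and independent centred variables, symmetrisation and Khintchine's inequality give the standard bound
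\begin{equation}\label{eq:mz}
\Big\Vert\sum_iY_i\Big\Vert_q\le2\sqrt q\,\Big(\sum_i\Vert Y_i\Vert_q^2\Big)^{1/2}.
\end{equation}

\begin{lemma}[Survey Features Predict Utility]\label{lem:survey}
Condition on everything before the survey of level $j$. There is a vector $\pi_j\in\R^{\nu+1}$, whose entries have absolute sum at most $2e^{2\nu^2/\kappa}$, with the following property. For each fixed item $x$ covered by $A_j$, with probability at least $1-(KT)^{-10}$,
\[
|u(x)-\ip{\pi_j}{f_j(x)}|\le CL^4\epsilon_j .
\]
\end{lemma}

\begin{proof}
Let $q=10L$. If $n_j\ge1$, then $n_j\ge n/(2\nu N_j)$, so
\[
\gamma:=\frac{2\nu^2}{\kappa}\sqrt{\frac q{n_j}}\le CL^{7/2}\sqrt{\frac{2^j}{n}} .
\]
If $n_j=0$ or $\gamma>1$, then $CL^4\epsilon_j\ge1$ and $\pi_j=0$ works. Otherwise take $\pi_j=(p_0,\dots,p_\nu)$ from Lemma~\ref{lem:poly}.

Put $g_b=G(u(b))$, $\xi_{b,r}=\hat g_{b,r}-g_b$ and $\hat p_b=\sum_lp_lU_l(b)$. The schedule is fixed and each round has a fresh context set. So the $\xi_{b,r}$ are independent and centred, and \eqref{eq:mz} gives $\Vert\xi_{b,r}\Vert_q\le2\sqrt{q/n_j}$. We claim that
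\[
\hat p_b=\sum_{l=0}^\nu\frac{p^{(l)}(g_b)}{l!}\binom\nu l^{-1}\sum_{|Q|=l}\ \prod_{r\in Q}\xi_{b,r}.
\]
Both sides are symmetric in $\hat g_{b,1},\dots,\hat g_{b,\nu}$ and affine in each. Such a function is a linear combination of elementary symmetric polynomials, so it is determined by its values when all arguments are equal. When all arguments equal $z$, both sides equal $p(z)$. This proves the claim.

It follows that $\E\hat p_b=p(g_b)$. By independence and Lemma~\ref{lem:poly},
\[
\Vert\hat p_b-p(g_b)\Vert_q\le2\sum_{l\ge1}\frac{\gamma^l}{l!}\le4\gamma .
\]
Write $w_b=w_b^{A_j}(x)$, so that $\sum_bw_b^2\le1$. Then
\[
u(x)-\ip{\pi_j}{f_j(x)}
=\Big(u(x)-\sum_bw_bu(b)\Big)+\sum_bw_b\big(u(b)-p(g_b)\big)+\sum_bw_b\big(p(g_b)-\hat p_b\big).
\]
We have $u(\cdot)=\ip{\tilde\theta}{\psi_j(\cdot)}$ with $\tilde\theta=(\theta^*_{\le2^j}/T,\,2\theta^*_{>2^j})$. By Lemma~\ref{lem:panel}(a), the first term is at most $\norm{\tilde\theta}\le1/T+2\rho_{2^j+1}$ in absolute value. The second is at most $\sqrt{|A_j|}/T\le T^{-1/2}$. By \eqref{eq:mz}, the third has $q$-norm at most $8\sqrt q\,\gamma$, so it exceeds $8e\sqrt q\,\gamma$ in absolute value with probability at most $e^{-q}$. Since $T^{-1/2}\le\epsilon_j$, the result follows.
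\end{proof}

\subsection{Result on the Calibration}

\begin{lemma}[Accuracy on the Second Panel]\label{lem:calib}
Condition on everything before the calibration of level $j$. If $C_1$ is large enough, then with probability at least $1-T^{-3}$,
\[
|\ip{\hat\theta}{b-x_1}-v(b)|\le CL^{5/2}\min_{i\le j}\epsilon_i\qquad\text{for all }b\in A_j' .
\]
\end{lemma}

\begin{proof}
The $n$ pairs $(z_t,o_t)$ are i.i.d. Define
\[
Z_t(\vartheta)=\ell_t(\vartheta)-\ell_t(\theta^*),\qquad h(\vartheta)=\E Z_t(\vartheta),\qquad V(\vartheta)=\E\ip{\vartheta-\theta^*}{z_t}^2 .
\]
Let $\norm\vartheta\le1$. Since $|F-o_t|\le1$, we have $|Z_t(\vartheta)|\le|\ip{\vartheta-\theta^*}{z_t}|\le4$, and $Z_t$ is $2$-Lipschitz. Since $\E[o_t\mid z_t]=\Psi'(\ip{\theta^*}{z_t})$, Taylor's theorem gives $\frac\kappa2V\le h\le CV$. In particular, $\E Z_t^2\le2h/\kappa$.

By Bernstein's inequality, for fixed $\vartheta$ the empirical mean $\bar Z(\vartheta)$ is within $h(\vartheta)/2+C\lambda/n$ of $h(\vartheta)$ with probability at least $1-2e^{-\lambda}$. Apply this with $\lambda=6sL$ on a $(1/T)$-net of $\mathbb B_s$ of size at most $(3T)^s$, for every $s$. The total failure probability is at most $\sum_{s\ge1}2(3T)^s(KT)^{-6s}\le T^{-3}$. By the Lipschitz property, outside this event and for $C_1$ large enough,
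\[
|\bar Z(\vartheta)-h(\vartheta)|\le\tfrac12h(\vartheta)+C_1sL/n\qquad\text{for all }s\in[d],\ \vartheta\in\mathbb B_s .
\]
The definition of $(\hat s,\hat\theta)$ now gives, for all such $s$ and $\vartheta$,
\[
\tfrac12h(\hat\theta)\le\bar Z(\hat\theta)+\frac{C_1\hat sL}n\le\bar Z(\vartheta)+\frac{C_1sL}n\le\tfrac32h(\vartheta)+\frac{2C_1sL}n .
\]
Take $s=\min(2^i,d)$, and let $\vartheta$ be $\theta^*$ truncated to its first $s$ coordinates. Then $V(\vartheta)\le4\rho_{2^i+1}^2$, so $V(\hat\theta)\le CL\epsilon_i^2$.

Let $\delta=\hat\theta-\theta^*$, and let $x=\pi(\X)$ for a fresh context set. The comparison item is independent of $x$ and uniform on a list of at most $N'+1$ entries, which include $b$ and $x_1$. Therefore
\[
\ip\delta{b-x_1}^2\le2\E_x\ip\delta{x-b}^2+2\E_x\ip\delta{x-x_1}^2\le2(N'+1)V(\hat\theta)\le CL^5\epsilon_i^2 .\qedhere
\]
\end{proof}

\subsection{Proof of the Accuracy Lemma}

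\begin{proof}[Proof of Lemma~\ref{lem:accuracy}]
Items arriving after a survey are independent of that survey and of its past. We may therefore apply Lemma~\ref{lem:survey} to every such item that the surveyed panel covers. We also apply Lemma~\ref{lem:calib} at every level of every epoch. The total failure probability is at most
\[
T^2\big(8KT^2(KT)^{-10}+T^{-3}\big)\le2/T .
\]
Assume that no failure occurs, and fix an epoch and levels $i\le j$. By the definitions of $\phi_j$ and $\Lambda$, there is a vector $\omega$ with $\norm\omega\le1/T$ such that
\[
\ip\omega{\phi_j(\cdot)}=\ip{\pi_i}{f_i(\cdot)}-u(x_1).
\]
The item $x$ and all items of $A_j'$ arrive after the survey of level $i$ and are covered by $A_i$. On each of them, $\ip\omega{\phi_j(\cdot)}$ is therefore within $CL^4\epsilon_i$ of $v$.

Write $w_b=w_b^{A_j'}(x)$. Since $A_j'$ covers $x$, we have $\sum_b|w_b|\le\sqrt{N'}\le CL^2$. Now decompose
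\begin{align*}
\hat v_j(x)-v(x)={}&\sum_bw_b\big(\ip{\hat\theta}{b-x_1}-v(b)\big)+\sum_bw_b\big(v(b)-\ip\omega{\phi_j(b)}\big)\\
&+\Big\langle\omega,\sum_bw_b\phi_j(b)-\phi_j(x)\Big\rangle+\big(\ip\omega{\phi_j(x)}-v(x)\big).
\end{align*}
In absolute value, the first term is at most $CL^{9/2}\epsilon_i$ by Lemma~\ref{lem:calib}. The second and fourth are at most $CL^6\epsilon_i$ by the previous paragraph. The third is at most $1/T\le\epsilon_i$ by Lemma~\ref{lem:panel}(a). None of these constants depends on $C_2$, so the sum is at most $\Gamma\epsilon_i$ when $C_2$ is large enough.
\end{proof}

\end{document}
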